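\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\thS}{\theta^*}
\newcommand{\Ass}{$\pmb{\mathcal{A}}$}

\title{Optimal Finite Sample Bounds for TD(0) with Function Approximation via Self-Tuning Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TD(0) with linear function approximation is normally run without projection, without averaging, and without knowledge of the system. Dalal, Sz\"or\'enyi, Thoppe and Mannor bounded the number of samples after which such a run stays $\epsilon$-close to its limit forever, with probability $1-\delta$. Later improvements tune the stepsizes to the system, and either pay a power of $\ln(1/\delta)$ or tune them to $\delta$ as well. We give one data-driven stepsize rule, of linear cost per step, for which $O(\epsilon^{-2}\ln(1/\delta))$ samples suffice on every instance and for all $\epsilon$ and $\delta$. The same rule has mean squared error $O(1/n)$. The leading constants are within an arbitrarily small margin of the minimax constants over all estimators. No deterministic stepsize sequence attains either order on all instances.
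\end{abstract}

\section{Introduction}

Policy evaluation is a basic task in Reinforcement Learning, and the Temporal Difference algorithm TD(0) \cite{sutton} is its standard online solution. On large state spaces the value function is replaced by a linear model $\theta^\top\phi(s)$ with $d$ features. One update then costs $O(d)$, and the iterates $\theta_n$ converge to a limit $\thS$ \cite{tvr}.

A finite sample analysis can bound $\E\|\theta_n-\thS\|^2$. It can also supply a time $N(\epsilon,\delta)$ after which, with probability $1-\delta$, \emph{every} iterate is within $\epsilon$ of $\thS$. Dalal et al.\ \cite{dalal} posed both problems under three restrictions: the iterates are not projected, they are not averaged, and the stepsizes use no unknown parameter. They closed by proposing the study of adaptive stepsizes. We show that with adaptive stepsizes the three restrictions cost nothing in the minimax sense.

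\subsection{Existing Literature}

For iid samples, \cite{dalal} gives mean squared error $O(n^{-z})$ with stepsizes $(n+1)^{-z}$, $z<1$. With stepsizes $1/(n+1)$ and bounded features and rewards, it gives
\begin{equation}\label{eq:old}
N(\epsilon,\delta)=\tilde O\Big(\max\Big\{\big[\tfrac1\epsilon\ln\tfrac1\delta\big]^{1+1/\lambda},\ \tfrac1{\epsilon^2}\big[\ln\tfrac1\delta\big]^3\Big\}\Big).
\end{equation}
Here $\lambda>0$ is below the real parts of the eigenvalues of the driving matrix. Under the normalization there, this matrix has trace at most $1/2$, so $1+1/\lambda>2d+1$.

In expectation, Bhandari et al.\ \cite{bhandari} obtain $O(1/n)$ with stepsizes computed from an unknown eigenvalue. Li et al.\ \cite{li} dispense with the eigenvalue. They fix the horizon $n$ in advance, obtain $O(\ln^2 n/n)$, and ask whether the logarithms can be removed.

In high probability, the closest results concern Stochastic Approximation (SA) with multiplicative noise. Chen, Maguluri and Zubeldia \cite{chen} obtain $N=\tilde O(\epsilon^{-2}\ln^m(1/\delta))$ with stepsizes $c/(n+n_0)$, where $c$ must exceed a problem-dependent threshold. When single updates can expand distances, as they can in TD(0), their exponent $m$ exceeds $1$ and grows with $c$. They also show that heavier-than-Gaussian tails are in general unavoidable for polynomially decaying stepsizes. Chandak \cite{chandak} recovers sub-Gaussian dependence on $\delta$ by making the stepsizes depend on $\delta$. All-time bounds with Markov noise appear in \cite{cb,agrawal}. The high-probability rates of \cite{samsonov,wu,lee} are for averages of the iterates.

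\subsection{Our Contributions}

We keep the update, the sampling model and the boundedness assumption behind \eqref{eq:old}, and change only the scalar stepsizes. Ours are non-increasing and are computed from the past. They yield
\[
N(\epsilon,\delta)=O\big(\epsilon^{-2}\ln(1/\delta)\big),
\]
with no hidden logarithms and with explicit polynomial dependence on the instance. To our knowledge, this order was not previously available for TD(0) under the three restrictions, nor for problem-tuned stepsizes that are independent of $\delta$. We also get mean squared error $O(1/n)$ without a horizon. Lower bounds show that the leading terms are sharp, and that the stepsizes cannot be deterministic.

The rule has two parts. A \emph{probe} measures how fast the system contracts and proposes a stepsize. This fixes the dependence on $\epsilon$. A \emph{test} postpones any decrease of the stepsize while the iterate is implausibly large. An unlucky excursion is therefore undone with the same stepsize that produced it. This fixes the dependence on $\delta$.

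Several ingredients have precedents. Estimating the SA gain online goes back to Venter \cite{venter}, and delaying stepsize decreases to Kesten \cite{kesten}. Li and Xie \cite{lixie} time such decreases by the contraction of two coupled runs. Our probe is an Oja iteration \cite{oja}, and we treat it by a second moment argument in the spirit of \cite{jain}. Exponential supermartingales with Ville's inequality are used for SA in \cite{chen}. We contribute the rule itself, the analysis of the test, and a Lyapunov argument that preserves the sharp constant.

\section{Problem Setup}

Consider a Markov Decision Process with discount factor $\gamma\in(0,1)$ and a fixed policy whose chain has stationary distribution $\nu$. Draw $s\sim\nu$, let $s'$ be the next state and $r$ the reward, and write $\phi=\phi(s)$ and $\phi'=\phi(s')$ for the features in $\mathbb R^d$. As in \cite{dalal}, we observe iid copies $(\phi_n,\phi_n',r_n)$, $n\ge0$. With $\psi_n=\phi_n-\gamma\phi_n'$ and a fixed $\theta_0$, TD(0) is
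\begin{equation}\label{eq:td}
\theta_{n+1}=\theta_n+\alpha_ng_n,\qquad g_n=(r_n-\psi_n^\top\theta_n)\phi_n .
\end{equation}
Let $A=\E[\phi_n\psi_n^\top]$ and $b=\E[r_n\phi_n]$. The features are linearly independent under $\nu$, so $A$ is positive definite. Put
\[
\thS=A^{-1}b,\qquad S=(A+A^\top)/2,\qquad \mu=\lambda_{\min}(S)>0 .
\]
The noise at the solution is $\xi_n=(r_n-\psi_n^\top\thS)\phi_n$, with covariance $\Gamma$. Its total and directional sizes are
\[
\sigma^2=\operatorname{tr}\Gamma,\qquad v=\mu\max_{x\ne0}\frac{x^\top\Gamma x}{x^\top Sx}\ \le\ \|\Gamma\|\ \le\ \sigma^2 .
\]

Our stepsize rule has one parameter, $\eta\in(0,1/100]$, which sets the margin in the leading constants. Define
\[
h=\frac1\eta\ln\frac{4d}\eta,\qquad \beta=\frac{\eta}{8h},\qquad H_n=\tfrac12\big[(1-\gamma^2)\phi_n\phi_n^\top+\psi_n\psi_n^\top\big].
\]

\paragraph{Probe.} Let $u_0$ be a uniformly random unit vector and let $J_0=0$. If $\|(I-\beta H_n)u_n\|>e^{-h}$, set $u_{n+1}=(I-\beta H_n)u_n$ and $J_{n+1}=J_n$. Otherwise the current \emph{trial} ends: draw a fresh uniform unit vector $u_{n+1}$ and set $J_{n+1}=J_n+1$. The proposed stepsize is
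\[
a_n=\frac1{400}\quad\text{if }J_n=0,\qquad a_n=\frac{(1+7\eta)\beta}{hJ_n}\quad\text{if }J_n\ge1 .
\]

\paragraph{Test.} Let $\alpha_0=a_0$ and, for $n\ge1$,
\begin{equation}\label{eq:rule}
\alpha_n=\begin{cases}a_n&\text{if }\|\theta_n\|\le na_n\quad\text{(step $n$ is \emph{accepted})},\\ \alpha_{n-1}&\text{otherwise}\quad\text{(step $n$ is \emph{stalled})}.\end{cases}
\end{equation}

The update \eqref{eq:td} is applied in full in both cases. As $H_n$ has rank at most two, the rule takes $O(d)$ time and memory. Note that $a_n\le\eta^3$ once $J_n\ge1$. Hence $a_n$ and $\alpha_n$ are non-increasing, and $a_n\le\alpha_n\le1/400$.

Let $\cF_n$ be generated by the samples with index below $n$ and by $u_0,\dots,u_n$. Then $\theta_n$, $a_n$ and $\alpha_n$ are $\cF_n$-measurable, and sample $n$ is independent of $\cF_n$. We write $\E_n=\E[\,\cdot\mid\cF_n]$.

\section{Main Results}

We work throughout under Assumption $\mathcal A_2$ of \cite{dalal}.
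\begin{itemize}
\item[\Ass.] Almost surely, $\|\phi\|\le1/2$ and $|r|\le1$.
\end{itemize}
The letter $C$ denotes constants that depend \emph{only on $\eta$} and may change between occurrences. For $\eta=1/100$ they are absolute. Let $\ell=\ln(3+\|\theta_0\|)$. We start with the bound in expectation.

\begin{theorem}[Optimal Expected Decay Rate]\label{thm:exp}
Under \Ass, with the stepsizes \eqref{eq:rule}, for all $n\ge C\ell/\mu^2$,
\[
\E\|\theta_n-\thS\|^2\le(1+30\eta)\frac{\sigma^2}{\mu^2n}+\frac{C\ell^2}{\mu^4n^2}.
\]
\end{theorem}

Our principal result replaces \eqref{eq:old}.

\begin{theorem}[Optimal Concentration Bound]\label{thm:conc}
For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, let $L=\ell+\ln(1/\delta)$ and
\[
N(\epsilon,\delta)=\frac{2(1+30\eta)\,vL+C\sigma^2}{\mu^2\epsilon^2}+\frac{CL}{\mu^2\epsilon}.
\]
Under \Ass, with the stepsizes \eqref{eq:rule},
\[
\Pr\{\|\theta_n-\thS\|\le\epsilon\ \ \forall n\ge N(\epsilon,\delta)\}\ge1-\delta .
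\]
\end{theorem}

Solving for $\epsilon$ gives a bound of Bernstein type.

\begin{corollary}[High-Probability Convergence Rate]
With $L$ and $C$ as in Theorem~\ref{thm:conc}, let
\[
\epsilon_n=\frac{\sqrt{2(1+30\eta)vL+C\sigma^2}}{\mu\sqrt n}+\frac{CL}{\mu^2n}.
\]
If $\epsilon_n\le1$, then $\sup_{k\ge n}\|\theta_k-\thS\|\le\epsilon_n$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Call the two summands $y_1$ and $y_2$. Then $N(\epsilon_n,\delta)=n[(y_1/\epsilon_n)^2+y_2/\epsilon_n]\le n$.
\end{proof}

The next two propositions put these bounds in context; both are proved in Appendix~\ref{app:lower}. The first rests on classical testing arguments. Let $\cM_d(\mu_0,v_0)$ be the class of $d$-dimensional instances satisfying \Ass\ with $\mu=\mu_0$ and $\Gamma\preceq v_0I$. On this class, $v\le v_0$ and $\sigma^2\le dv_0$.

\begin{proposition}[Limits for All Estimators]\label{prop:all}
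Let $\hat\theta$ be any estimator based on $n$ samples.
\begin{enumerate}
\item[(a)] Let $0<\mu_0,v_0<1/4$. Then $\sup_{\cM_1(\mu_0,v_0)}\E|\hat\theta-\thS|^2\ge v_0/[\mu_0^2(1+\sqrt n)^2]$. If $\Pr\{|\hat\theta-\thS|>\epsilon\}\le\delta\le1/2$ throughout this class, then
\[
n\ge\Big(\frac{v_0}{\mu_0^2\epsilon^2}-1\Big)\Big(\sqrt{1+2\ln\tfrac1{2\delta}}-1\Big)^2 .
\]
\item[(b)] Let $0<v_0\le\mu_0\le1/(4d)$ and $\epsilon^2\le v_0/(32\mu_0^2)$. If $\Pr\{\|\hat\theta-\thS\|>\epsilon\}\le1/8$ throughout $\cM_d(\mu_0,v_0)$, then $n\ge dv_0/(128\mu_0^2\epsilon^2)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Limits for Deterministic Stepsizes]\label{prop:det}
Run \eqref{eq:td} from $\theta_0=0$ with any deterministic $\alpha_n\in[0,1]$ such that $\sum_n\alpha_n=\infty$.
\begin{enumerate}
\item[(a)] On some instance satisfying \Ass, $\sup_n n\,\E\|\theta_n-\thS\|^2=\infty$.
\item[(b)] On a two-state instance that satisfies \Ass\ and does not depend on $\{\alpha_n\}$, no valid $N(1,\delta)$ is $O(\ln(1/\delta))$ as $\delta\to0$.
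\end{enumerate}
\end{proposition}

\begin{remark}[Sharpness]
As $\epsilon,\delta\to0$, the sample size in Proposition~\ref{prop:all}(a) is $(2-o(1))v_0\ln(1/\delta)/(\mu_0\epsilon)^2$. So no algorithm can replace $1+30\eta$ by a number below $1$ in either theorem. By part (b), the term $\sigma^2/(\mu\epsilon)^2$ is also needed. We do not claim that the lower-order terms are optimal.
\end{remark}

\begin{remark}[Comparison to \cite{chen,chandak}]
In those works one chooses between sub-Gaussian dependence on $\delta$ and stepsizes that do not depend on $\delta$. Theorem~\ref{thm:conc} has both, and needs no knowledge of the contraction rate. This is consistent with the impossibility results of \cite{chen}, which concern deterministic schedules.
\end{remark}

\section{Proof of Theorem~\ref{thm:exp}}

We first collect moment estimates for one update. We then state that the stepsizes settle near $1/(\mu n)$ with overwhelming probability, and finish by induction. Write
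\[
x_n=\theta_n-\thS,\qquad V_n=\|x_n\|^2,\qquad q_n=x_n^\top Sx_n\ge\mu V_n,\qquad \Lambda=\ln(e/\mu).
\]
The identity $\E H_n=S$ below is a form of the Dirichlet decomposition of $S$ in \cite{ollivier}.

\begin{lemma}[Basic Estimates]\label{lem:basic}
We have $\E H_n=S$, $0\preceq H_n\preceq I/2$, and
\[
\mu\le\frac1{2d},\qquad\|\thS\|\le\frac1{2\mu},\qquad\sigma^2\le\frac1{2\mu},\qquad\|g_n\|\le\frac{1+\|\theta_n\|}2\le\frac{1/\mu+\|x_n\|}2 .
\]
Moreover, $\E_n[x_n^\top g_n]=-q_n$, and for every $\rho\in(0,1]$,
\begin{equation}\label{eq:mom}
\E_n\|g_n\|^2\le(1+\rho)\sigma^2+\frac{q_n}\rho,\qquad \E_n(x_n^\top g_n)^2\le(1+\rho)\frac{vq_n}\mu+\frac{V_nq_n}\rho .
\end{equation}
\end{lemma}
\begin{proof}
Dropping the index, $\phi\psi^\top+\psi\phi^\top=\phi\phi^\top+\psi\psi^\top-\gamma^2\phi'\phi'^\top$. Since $\phi$ and $\phi'$ have the same law, $\E H=S$. Also $H\succeq0$ and $\operatorname{tr}H\le[1-\gamma^2+(1+\gamma)^2]/8\le1/2$. This gives $H\preceq I/2$ and $d\mu\le1/2$. From $\E H=S$ we further get $\E[\psi\psi^\top]\preceq2S$.

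Next, $\mu\|\thS\|^2\le\theta^{*\top}S\thS=b^\top\thS\le\|\thS\|/2$, which bounds $\|\thS\|$. It follows that
\[
\sigma^2\le\tfrac12\big(1+\E(\psi^\top\thS)^2\big)\le\tfrac12+b^\top\thS\le\tfrac12+\tfrac1{4\mu}\le\tfrac1{2\mu}.
\]
The bounds on $\|g_n\|$ use $\|\psi_n\|\le1$ and $1+\|\thS\|\le1/\mu$.

Finally, $g_n=\xi_n-\phi_n\psi_n^\top x_n$. Here $\E\xi_n=0$, $\E_n(x_n^\top\xi_n)^2\le vq_n/\mu$, and $\E_n\|\phi_n\psi_n^\top x_n\|^2\le q_n/2$. Now apply $\|y+y'\|^2\le(1+\rho)\|y\|^2+(2/\rho)\|y'\|^2$.
\end{proof}

Far from $\thS$, all moments of order up to about $1/\alpha_n$ contract. Let $U_n=4\mu^2V_n$ and $\kappa=1/200$. By Lemma~\ref{lem:basic}, $\sqrt{U_0}\le1+\|\theta_0\|\le e^\ell$.

\begin{lemma}[Contraction of High Moments]\label{lem:far}
If $U_n<1/4$, then $U_{n+1}\le1/2$. If $U_n\ge1/4$, and $p\ge0$ is $\cF_n$-measurable with $p\alpha_n\le\kappa$, then
\[
\E_nU_{n+1}^p\le e^{-p\mu\alpha_n}U_n^p .
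\]
\end{lemma}
\begin{proof}
In the first case $\|x_n\|<1/(4\mu)$, so $\|x_{n+1}\|\le\frac1{4\mu}+\frac1{400}\cdot\frac5{8\mu}\le\frac1{3\mu}$.

In the second case $\|g_n\|\le\frac52\|x_n\|$ and $q_n\ge1/(16\mu)\ge\sigma^2/8$. So \eqref{eq:mom} with $\rho=1$ gives $\E_n\|g_n\|^2\le17q_n$. Let
\[
X=\frac{V_{n+1}}{V_n}-1=\frac{2\alpha_nx_n^\top g_n+\alpha_n^2\|g_n\|^2}{V_n}.
\]
Then $|X|\le3\alpha_n\|g_n\|/\|x_n\|$, and in particular $|pX|\le1$. Thus $(1+X)^p\le e^{pX}\le1+pX+p^2X^2$, and
\[
\E_n(1+X)^p\le1-\frac{p\alpha_nq_n}{V_n}\,(2-17\alpha_n-153p\alpha_n)\le1-p\mu\alpha_n.\qedhere
\]
\end{proof}

Call step $n$ \emph{accurate} if $J_n\ge1$ and $1+2\eta\le\mu na_n\le1+11\eta$. Call it \emph{regular} if it is accurate and accepted. Both events belong to $\cF_n$. At a regular step $\|\theta_n\|\le1.11/\mu$, and hence
\begin{equation}\label{eq:reg}
1+2\eta\le\mu n\alpha_n\le1+11\eta,\qquad\alpha_n\le\eta^3,\qquad\|x_n\|\le2/\mu,\qquad\|g_n\|\le1/\mu .
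\end{equation}
The following result underlies both main theorems. We prove it in Section~\ref{sec:part1}, without using either of them.

\begin{theorem}[Technical Result: Regular Steps]\label{thm:reg}
There is $C_0\ge300$, depending only on $\eta$, with the following property. For every $L\ge\ell$, with probability at least $1-e^{-L}$, all steps $n\ge m(L):=\lceil C_0\Lambda^3L/\mu\rceil$ are regular.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Fix $n$. Let $L=4\ell+5\ln n$, $m=m(L)$ and $y=\mu n/\ell$, so that $y\ge C/\mu$. Then $\Lambda\le1+\ln y$. Also $n\le y^2\ell$, which gives $L\le10\ell(1+\ln y)$. Hence $m/n\le20C_0(1+\ln y)^4/y$. If the constant in the condition on $n$ is large, we get
\begin{equation}\label{eq:mn}
m\le n,\qquad(m/n)^{2+2\eta}\le C/y^2 .
\end{equation}

At a regular step $k$, \eqref{eq:mom} with $\rho=\eta$ and \eqref{eq:reg} give
\[
\E_kV_{k+1}\le V_k-(2-\eta^2)\alpha_kq_k+(1+\eta)\alpha_k^2\sigma^2\le\Big(1-\frac{2+2\eta}k\Big)V_k+\frac B{k^2},
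\]
where $B=(1+30\eta)\sigma^2/\mu^2$. Let $R_k$ be the event that steps $m,\dots,k$ are regular, and let $w_k=\E[V_k1_{R_k}]$. Then $w_m\le4/\mu^2$ and $w_{k+1}\le(1-(2+2\eta)/k)w_k+B/k^2$. Since $(1-2/k)/k+1/k^2\le1/(k+1)$, induction yields
\[
w_n\le\frac Bn+\frac4{\mu^2}\Big(\frac mn\Big)^{2+2\eta}\le\frac Bn+\frac{C\ell^2}{\mu^4n^2},
\]
where the last step uses \eqref{eq:mn}.

It remains to treat $R_n^c$. Lemma~\ref{lem:far} with $p=2$ gives $\E_kU_{k+1}^2\le U_k^2+1$ at every step. So $\E U_n^2\le2ne^{4\ell}$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:reg},
\[
\E[V_n1_{R_n^c}]\le\frac{\sqrt{2ne^{4\ell-L}}}{4\mu^2}\le\frac1{\mu^2n^2}.
\]
Adding the two bounds completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:conc}}

The lemmas of this section are proved in Appendices~\ref{app:probe} and~\ref{app:supp}.

\subsection{Outline of Approach}

With probability $1-\delta$, a run goes through the stages in Table~\ref{tab:outline}. The reason for the middle stage can be seen informally. Under a fixed stepsize $\alpha$, a string of $L$ bad samples can raise $\ln\|\theta_n\|$ by order $\alpha L$. Typical samples lower it at rate $\mu\alpha$. If $\alpha$ is held fixed, recovery takes order $L/\mu$ steps, \emph{whatever the value of $\alpha$}. Part I makes this rigorous. Part II analyzes the regular steps that follow.

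\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Proposal $a_n$ & Stepsize $\alpha_n$ & Iterate\\
\hline
Unreliable & At most $1/400$ & May grow exponentially\\
Close to $1/(\mu n)$ & May be stalled & Returns to an $O(1/\mu)$ ball\\
Close to $1/(\mu n)$ & Equal to $a_n$ & Obeys a Bernstein bound\\
\hline
\end{tabular}
\caption{The stages of a run, in order of time.}\label{tab:outline}
\end{table}

\subsection{Preliminaries}

The lengths $\tau_1,\tau_2,\dots$ of the probe's trials are iid, because each trial uses fresh samples and a fresh starting vector. The first lemma shows that their mean reveals $\mu$.

\begin{lemma}[Length of a Trial]\label{lem:trial}
The variable $Y=\beta\mu\tau_1/h$ satisfies $1-3\eta\le\E Y\le1+\eta$ and $\E e^Y\le3$.
\end{lemma}

The number of trials grows linearly in time. The proposals are therefore exponentially reliable.

\begin{lemma}[Accuracy of the Proposals]\label{lem:acc}
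For every $k\ge1$,
\[
\Pr\{\text{some step }n\ge k\text{ is not accurate}\}\le C\exp\big[-\mu k/(C\Lambda^2)\big].
\]
\end{lemma}

\subsection{Part I -- Recovery from Early Excursions}\label{sec:part1}

The next lemma makes no assumption about the proposals or the iterates before time $k$.

\begin{lemma}[Late Stalls Are Rare]\label{lem:stall}
For $k\ge1$ and $n\ge300k$,
\[
\Pr\{\text{steps }k,\dots,n\text{ are accurate, and step }n\text{ is stalled}\}\le2n\,e^{4\ell-\mu k/600}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
For $n\ge300$, apply Lemmas~\ref{lem:acc} and~\ref{lem:stall} with $k=\lfloor n/300\rfloor\ge n/600$. For some $C_1\ge1$ depending only on $\eta$, and with $\varrho=\mu/(C_1\Lambda^2)$, step $n$ fails to be regular with probability at most $C_1ne^{4\ell-2\varrho n}$. Since $\sum_nne^{-\varrho n}\le\varrho^{-2}$, the sum over $n\ge m(L)$ is at most
\[
C_1\varrho^{-2}e^{4\ell-\varrho m(L)}\le\exp\big[C\Lambda+4L-(C_0/C_1)\Lambda L\big].
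\]
As $\Lambda,L\ge1$, this is at most $e^{-L}$ when $C_0$ is large.
\end{proof}

\subsection{Part II -- Sharp Rate of Convergence}

We use a Lyapunov function that is quadratic near the origin and linear far from it. The quadratic part captures the variance, and the linear part keeps the increments bounded. For $w,D>0$, let
\[
G(x)=\sqrt{w^2+D^2\|x\|^2},\qquad F(x)=\frac{\mu^2}{D^2}\big(G(x)-w\big)=\frac{\mu^2\|x\|^2}{G(x)+w}.
\]
Then $F$ is convex, $(\mu^2/D)$-Lipschitz, and increasing in $\|x\|$. As $G(x)\le w+D\|x\|$,
\begin{equation}\label{eq:F}
F(x)\ge\frac{\mu^2\epsilon^2}{2w+D\epsilon}\qquad\text{whenever }\|x\|\ge\epsilon .
\end{equation}
For an integer $M\geq1$, set $\omega_n=(n/M)^\eta$ and $W_{n+1}=n\,\omega_nF(x_{n+1})$. The weight $\omega_n$ discounts early times, which avoids logarithmic losses.

\begin{lemma}[Exponential Drift]\label{lem:drift}
Let $w\ge(1+26\eta)v$ and $D\ge4/\eta^2$. At every regular step $n\le M$,
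\[
\E_n\,e^{W_{n+1}-W_n}\le\exp\Big[\frac{3\sigma^2\omega_n}{nw}\Big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $m=m(L)$, and let $R$ be the event that all steps from $m$ on are regular. Set $w=(1+26\eta)v+\epsilon$. Both $\mu\Lambda^3$ and $\mu^\eta\Lambda^{3+3\eta}$ are bounded on $0<\mu\le1/2$. So we can fix $D\ge4/\eta^2$, depending only on $\eta$, such that
\begin{equation}\label{eq:D}
2C_0\Lambda^3\mu\le D,\qquad2(2C_0\Lambda^3)^{1+\eta}\mu^\eta\le\eta D .
\end{equation}
Define
\[
K=\eta L+\frac{3\sigma^2}{\eta w},\qquad N_0=\Big\lceil\frac{2^\eta(2w+D\epsilon)(K+L)}{\mu^2\epsilon^2}\Big\rceil .
\]
We have $2^\eta(1+\eta)(1+26\eta)\le1+30\eta$ and $(2w+D\epsilon)/w\le2+D$. Hence $N_0+1\le N(\epsilon,\delta)$ for a suitable $C$. Also $m\le2C_0\Lambda^3L/\mu\le DL/\mu^2\le N_0$.

Fix $j\ge0$ and take $M=2^{j+1}N_0$. By Lemma~\ref{lem:drift},
\[
Z_n=\exp\Big[W_n-\frac{3\sigma^2}w\sum_{k=m}^{n-1}\frac{\omega_k}k\Big]\,1\{\text{steps }m,\dots,n\text{ are regular}\},\qquad m\le n\le M,
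\]
is a nonnegative supermartingale. Note that $\sum_{k=1}^M\omega_k/k\le1/\eta$. If step $m$ is regular, then $F(x_m)\le2\mu/D$. Using $M\ge L/\mu^2$ and \eqref{eq:D}, we then get
\[
W_m\le\frac{2\mu m}D\Big(\frac mM\Big)^\eta\le\frac2D(2C_0\Lambda^3)^{1+\eta}\mu^\eta L\le\eta L .
\]
Thus $Z_m\le e^{\eta L}$.

Suppose that $R$ holds and that $\|x_n\|>\epsilon$ for some $n\in(M/2,M]$. Then $(n-1)\omega_{n-1}\ge2^{j-\eta}N_0$, so \eqref{eq:F} gives $W_n\ge2^j(K+L)$. Ville's inequality states that $\Pr\{\max_nZ_n\ge z\}\le\E Z_m/z$. It bounds the probability of this event by
\[
\exp[K-2^j(K+L)]\le e^{-2^jL}.
\]
The intervals $(M/2,M]$, $j\ge0$, cover all $n>N_0$. Adding $\Pr\{R^c\}$ from Theorem~\ref{thm:reg}, the total failure probability is at most $e^{-L}+\sum_{j\ge0}e^{-2^jL}\le3e^{-L}\le\delta$.
\end{proof}

\section{Discussion}

The plain TD(0) update, with non-increasing scalar stepsizes computed from the past, attains the minimax sample complexity. The slow rate and the heavy tails in earlier bounds can thus be removed through the stepsizes alone.

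The result has limitations. The constants $C$ are very large and grow quickly as $\eta\to0$; we have not optimized them or tested the rule in practice. Our optimality is over classes with given $\mu$ and noise level. On a particular instance, averaging attains the covariance $A^{-1}\Gamma A^{-\top}/n$ \cite{wu}, whose trace can be well below $\sigma^2/(\mu^2n)$. Also, Theorem~\ref{thm:exp} uses boundedness, whereas the expectation bound of \cite{dalal} needs only second moments.

We leave Markov sampling open. There the probe would have to adapt to an unknown mixing time, and Lemma~\ref{lem:far} would need a multi-step version.

\appendix

\section{Analysis of the Probe}\label{app:probe}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
Let $\Pi_k=(I-\beta H_{k-1})\cdots(I-\beta H_0)$. Each factor has norm at most $1$, so $\tau_1>k$ if and only if $\|\Pi_ku_0\|>e^{-h}$. Since $H_n^2\preceq H_n/2$ and $\E H_n=S$, every unit vector $u$ satisfies
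\begin{equation}\label{eq:second}
\E\|\Pi_ku\|^2\le(1-\vartheta)^k,\qquad\vartheta=\beta\mu(2-\beta/2).
\end{equation}

\emph{Upper bounds.} By Markov's inequality, $\Pr\{\tau_1>k\}\le e^{2h-\vartheta k}$. So $\tau_1$ is stochastically dominated by $1+(2h+\mathcal E)/\vartheta$, where $\mathcal E$ is a standard exponential variable. Therefore $Y$ is dominated by
\[
\frac{\beta\mu}h+\frac{1+\mathcal E/(2h)}{1-\beta/4}\le1+\frac\eta2+\frac{\mathcal E}h .
\]
As $h\ge5/\eta$, we obtain $\E Y\le1+\eta$ and $\E e^Y\le e^{1+\eta/2}/(1-1/h)\le3$.

\emph{Lower bound.} Take $k=\lfloor(1-\eta)h/(\beta\mu)\rfloor$. Let $z$ be a unit eigenvector of $S$ with eigenvalue $\mu$, and let $X=z^\top\Pi_kz$. By independence, and since $\ln(1-t)\ge-t-t^2$ on $[0,1/2]$,
\[
\E X=(1-\beta\mu)^k\ge e^{-(1-\eta)h-\beta h}\ge\frac{2d}\eta\,e^{-h}.
\]
Also $1-\vartheta\le(1-\beta\mu)^2(1+\beta^2\mu)$. So \eqref{eq:second} gives $\E X^2\le e^{\beta h}(\E X)^2\le(1+\eta/4)(\E X)^2$. By Chebyshev's inequality, with probability at least $1-\eta$,
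\[
\|\Pi_k^\top z\|\ge X\ge\tfrac12\E X\ge(d/\eta)e^{-h}.
\]

For a fixed unit vector $y$ and $t>0$, we have $\Pr\{|y^\top u_0|\le t\}\le t\sqrt d$. Indeed, for $d\ge3$ the density of $y^\top u_0$ is at most $\sqrt{d/(2\pi)}$. For $d=2$ and $t\le1$ the probability is $\frac2\pi\arcsin t\le t$, and $d=1$ is trivial. Since $u_0$ is independent of $\Pi_k$, we may apply this to the direction of $\Pi_k^\top z$, with $t=\eta/d$. Thus, with probability at least $1-2\eta$,
\[
\|\Pi_ku_0\|\ge|z^\top\Pi_ku_0|>e^{-h}.
\]
Hence $\E\tau_1\ge(1-2\eta)(k+1)\ge(1-3\eta)h/(\beta\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
We use Bernstein's inequality for sub-exponential variables \cite[Section 2.8]{versh} in the following form. There is an absolute $c>0$ such that, for iid $Y_i\ge0$ with $\E e^{Y_i}\le3$ and for $\eta\in(0,1]$,
\[
\Pr\Big\{\Big|\sum_{i\le j}(Y_i-\E Y_i)\Big|>\eta j\Big\}\le2e^{-c\eta^2j}.
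\]
Let $T_j=\tau_1+\dots+\tau_j$ and $j_0=\lfloor\beta\mu k/(2h)\rfloor$. Since $d\le1/\mu$, we have $h/\beta\le C\Lambda^2$. So it suffices to bound the failure probability by $Ce^{-c\eta^2j_0}$. By enlarging $C$, we may assume $j_0\ge2/\eta$.

By Lemma~\ref{lem:trial} and a union bound, outside an event of probability at most $Ce^{-c\eta^2j_0}$,
\[
(1-4\eta)j\le\beta\mu T_j/h\le(1+2\eta)j\qquad\forall j\ge j_0 .
\]
Assume this and let $n\ge k$. Then $T_{j_0}\le k$, so $J_n\ge j_0$. From $T_{J_n}\le n<T_{J_n+1}$ we get
\[
(1-4\eta)J_n\le\beta\mu n/h\le(1+2\eta)(J_n+1)\le(1+3\eta)J_n .
\]
Hence $\mu na_n$ lies between $(1+7\eta)(1-4\eta)\ge1+2\eta$ and $(1+7\eta)(1+3\eta)\le1+11\eta$.
\end{proof}

\section{Supplementary Material for Proof of Theorem~\ref{thm:conc}}\label{app:supp}

\begin{proof}[Proof of Lemma~\ref{lem:stall}]
Fix times $j\le j'$, and $\cF_j$-measurable $p,y\ge0$. On the event $\{p\alpha_j\le\kappa\}$, Lemma~\ref{lem:far} and the monotonicity of the stepsizes show that
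\[
U_i^p\exp\Big[p\mu\sum_{l=j}^{i-1}\alpha_l\Big]\prod_{l=j}^{i-1}1\{U_l\ge\tfrac14\},\qquad i\ge j,
\]
is a supermartingale. On that event, Markov's inequality gives
\begin{equation}\label{eq:exc}
\Pr\Big\{\min_{j\le i\le j'}U_i\ge\tfrac14,\ \ U_{j'}>1,\ \ \mu\sum_{i=j}^{j'-1}\alpha_i\ge y\ \Big|\ \cF_j\Big\}\le(U_je^{-y})^p .
\end{equation}
We also need two consequences of $\|\thS\|\le1/(2\mu)$.
\begin{enumerate}
\item[(i)] If step $i$ is accurate and stalled, then $\|\theta_i\|>1/\mu$, so $U_i>1$.
\item[(ii)] If step $i$ is accepted, accurate or not, then $\sqrt{U_i}\le1+2\mu i\alpha_i\le e^{2\mu i\alpha_i}$.
\end{enumerate}
Split the event in the lemma into two cases.

\emph{Case 1: all steps in $[k,6k]$ are stalled.} Let $j$ be the smallest index such that $U_i\ge1/4$ and $\alpha_i=\alpha_{6k}$ for all $i\in[j,6k]$. By (i), $j\le k$ and $U_{6k}>1$. Put $p=\kappa/\alpha_j$. By minimality of $j$, one of the following holds.
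\begin{itemize}
\item $j=0$. Then $p=2$ and $U_j^p\le e^{4\ell}$.
\item $U_{j-1}<1/4$. Then $U_j^p\le1$ by Lemma~\ref{lem:far}.
\item $\alpha_j\ne\alpha_{j-1}$. Then step $j$ is accepted, and (ii) gives $U_j^p\le e^{4\kappa\mu j}$.
\end{itemize}
So the $\cF_j$-event $\{U_j^{\kappa/\alpha_j}\le e^{4\ell+4\kappa\mu k}\}$ occurs. The event in \eqref{eq:exc} occurs too, with $j'=6k$ and $y=5\mu k\alpha_j$. For each fixed value of $j$, their intersection has probability at most $e^{4\ell+4\kappa\mu k-5\kappa\mu k}$. Summing over $0\le j\le k$, Case 1 has probability at most $(k+1)e^{4\ell-\kappa\mu k}$.

\emph{Case 2: some step $T\in[k,6k]$ is accepted.} By (i), $U_n>1$. Let $j$ be the smallest index in $[T,n]$ such that $U_i\ge1/4$ on $[j,n]$. If $j>T$, then $U_j\le1/2$ by Lemma~\ref{lem:far}. If $j=T$, then $U_j\le25$ by (ii) and accuracy, while $j/n\le1/50$. Moreover $\alpha_j\le a_T\le2/(\mu k)$. So the $\cF_j$-event
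\[
\{\alpha_j\le2/(\mu k),\ \ U_j\,j/n\le1/2\}
\]
occurs. By accuracy, $\mu\alpha_i\ge\mu a_i\ge1/i$ on $[j,n]$. So the event in \eqref{eq:exc} occurs with $j'=n$ and $y=\ln(n/j)$. Take $p=\kappa\mu k/2$ and sum over the values $j\in[k,n]$. Case 2 then has probability at most $n2^{-\kappa\mu k/2}\le ne^{-\mu k/600}$.

Adding the two cases proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Drop the index $n$ from $x_n,g_n,\alpha_n,\omega_n,V_n,q_n$. Write $G=G(x)$, $c=\mu n\alpha$ and $Q=\omega\mu q/G\ge0$. By convexity, $n\omega_n-(n-1)\omega_{n-1}\le(1+\eta)\omega$. Hence
\[
W_{n+1}-W_n\le(1+\eta)\omega F(x)+X,\qquad X=n\omega[F(x+\alpha g)-F(x)].
\]
Since $\mu V\le q$ and $G\ge w$,
\begin{equation}\label{eq:growth}
(1+\eta)\omega F(x)\le(1+\eta)\frac G{G+w}\,Q\le\Big(1+\eta-\frac w{2G}\Big)Q .
\end{equation}

The function $F$ is convex in $x$ and concave as a function of $\|x\|^2$. These two facts give $X_1\le X\le X_1+X_2$, where
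\[
X_1=\frac{\omega c\mu}G\,x^\top g,\qquad X_2=\frac{\omega c\mu\alpha}{2G}\|g\|^2 .
\]
By the Lipschitz property and \eqref{eq:reg}, both $|X|$ and $|X_1|$ are at most $c\mu\|g\|/D\le2/D\le\eta$. Thus $X^2=X_1^2+(X-X_1)(X+X_1)\le X_1^2+2\eta X_2$, and
\[
e^X\le1+X+\tfrac{1+\eta}2X^2\le1+X_1+\tfrac{1+\eta}2X_1^2+2X_2 .
\]

We bound the three conditional means. First, $\E_nX_1=-cQ$. Second, apply \eqref{eq:mom} with $\rho=\eta$. Using $\omega\le1$, $(1+\eta)^2c^2\le1+26\eta$ and $\mu V/G\le\mu\|x\|/D\le2/D$, we get
\[
\tfrac{1+\eta}2\,\E_nX_1^2\le\Big[\frac{(1+\eta)^2c^2v}{2G}+\frac{(1+\eta)c^2}{2\eta}\cdot\frac{\mu V}G\Big]Q\le\Big[\frac w{2G}+\frac\eta2\Big]Q .
\]
Third, \eqref{eq:mom} with $\rho=1$ and $\alpha\le\eta^3$ give
\[
2\,\E_nX_2\le c\alpha Q+\frac{2c^2\sigma^2\omega}{nG}\le\frac\eta2Q+\frac{3\sigma^2\omega}{nw}.
\]
Combining these with \eqref{eq:growth} and $\ln(1+t)\le t$,
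\[
\ln\E_ne^{W_{n+1}-W_n}\le(1+2\eta-c)Q+\frac{3\sigma^2\omega}{nw}.
\]
The first term is non-positive by \eqref{eq:reg}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
(a) Take states $\pm1$, the feature $\phi\equiv1/2$, and $\gamma=1-4\mu_0$. The next state $s'$ is independent of $s$ and has mean $y\in(-1,1)$. The reward is $2\sqrt{v_0}\,s'$. Then $A=\mu_0$, $\thS=\sqrt{v_0}\,y/\mu_0$ and $\Gamma=v_0(1-y^2)$. The data amount to $n$ iid signs with mean $y$. The minimax quadratic risk for a success probability, given $n$ Bernoulli trials, is $1/[4(1+\sqrt n)^2]$ \cite{hl}. Rescaling gives the first claim.

For the second claim we may assume $\mu_0\epsilon<\sqrt{v_0}$. Take $y=\tanh\zeta>\mu_0\epsilon/\sqrt{v_0}$. The sign of $\hat\theta$ then distinguishes $y$ from $-y$, with both error probabilities at most $\delta$. Let $\Sigma$ be the sum of the signs, and let $\E^\circ$ denote expectation under fair signs. Relative to fair signs, the two laws have densities $e^{\pm\zeta\Sigma}/\cosh^n\zeta$. So, by Jensen's inequality,
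\[
2\delta\ge\frac{\E^\circ e^{-\zeta|\Sigma|}}{\cosh^n\zeta}\ge\exp\big[-\zeta\sqrt n-n\zeta^2/2\big].
\]
Hence $\zeta\sqrt n\ge\sqrt{1+2\ln(1/(2\delta))}-1$. Use $\zeta^{-2}\ge\sinh^{-2}\zeta=y^{-2}-1$, and let $y\downarrow\mu_0\epsilon/\sqrt{v_0}$.

(b) We follow Assouad's method. Let $\chi\in\{\pm1\}^d$, $y=\mu_0\epsilon\sqrt{8/v_0}\le1/2$ and $\rho=\sqrt{v_0/\mu_0}\le1$. The state $(i,z,o)$ is drawn afresh at each transition. Here $i$ is uniform on $\{1,\dots,d\}$, $o$ is a sign with conditional mean $y\chi_i$, and $z$ is an independent fair sign. Let $r=\rho zo$, and let $\phi$ be $\sqrt{d\mu_0}\,z$ times the $i$-th basis vector.

Then $A=\mu_0I$ and $\thS=\epsilon\sqrt{8/d}\,\chi$. Moreover $r-\psi^\top\thS=\rho[z(o-y\chi_i)+\gamma yz'\chi_{i'}]$, whose second moment given $i$ is at most $\rho^2$. So $\Gamma\preceq v_0I$.

Suppose $n\le d/(16y^2)$. Flipping one $\chi_i$ changes the law of the data by Kullback--Leibler divergence $\frac nd\,y\ln\frac{1+y}{1-y}\le3ny^2/d\le3/16$. By Pinsker's inequality, the total variation distance is at most $1/3$. So for uniform $\chi$, the signs of $\hat\theta$ disagree with $\chi$ in at least $d/3$ coordinates on average. But $\|\hat\theta-\thS\|\le\epsilon$ allows at most $d/8$ disagreements, so the average is at most $d/8+d/8$. This contradiction gives $n>d/(16y^2)=dv_0/(128\mu_0^2\epsilon^2)$.
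\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $t_n=\sum_{k<n}\alpha_k$ and $K=\sup_{n\ge1}(t_{2n}-t_n)$. If $K=\infty$, splitting $[n,2n)$ into $p$ pieces shows the following.
\begin{enumerate}
\item[($*$)] For each integer $p\ge1$ there are arbitrarily large $n$ and intervals $I\subseteq[n,2n)$ with $|I|\le\lceil n/p\rceil$ and $\sum_{k\in I}\alpha_k\ge24$.
\end{enumerate}

(a) Use the instance from the proof of Proposition~\ref{prop:all}(a), with $y=1/2$. The errors $w_n=\E V_n$ satisfy $w_0>0$ and
\[
w_{n+1}=(1-\mu_0\alpha_n)^2w_n+\sigma^2\alpha_n^2\ge e^{-4\mu_0\alpha_n}w_n+\sigma^2\alpha_n^2 .
\]
If $K<\infty$, then $t_n\le1+K\lceil\log_2n\rceil$. So $nw_n\ge nw_0e^{-4\mu_0t_n}\to\infty$ when $\mu_0$ is small. If $K=\infty$, shorten $I$ in ($*$) until its stepsizes sum to a number in $[1,2]$. At time $n'=1+\max I$,
\[
n'w_{n'}\ge ne^{-2}\sigma^2\sum_{k\in I}\alpha_k^2\ge e^{-2}\sigma^2\frac n{\lceil n/p\rceil}.
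\]
As $p$ is arbitrary, the claim follows.

(b) As in the lower bounds of \cite{chen}, we force a run of unfavorable samples. Take two states with features $1/4$ and $1/2$. Let all transition probabilities be $1/2$, and let $\gamma=1/2$ and $r\equiv1$. Then $\thS=48/11<5$. Since $0\le\phi_n\psi_n\le1/4$, the iterates are nonnegative and satisfy $\theta_{n+1}\ge e^{-\alpha_n}\theta_n$. The transition from the first state to the second is sampled with probability $1/4$. It has $\psi_n=0$, so it adds $\alpha_n/4$ to the iterate.

Fix $p$. If $K=\infty$, force this transition throughout the interval $I$ in ($*$). The iterate then reaches $6$. If $K<\infty$, force it in the first $k$ steps and put $n=2^pk$. Then $\theta_n\ge e^{-pK}t_k/4\ge6$ for large $k$. In both cases there are arbitrarily large $n$ with
\[
\Pr\Big\{\sup_{i\ge n}|\theta_i-\thS|>1\Big\}\ge4^{-\lceil n/p\rceil}.
\]
A bound $N(1,\delta)=O(\ln(1/\delta))$ would make the left side at most $e^{-cn}$ for some $c>0$ and all large $n$. This fails once $p>(\ln4)/c$.
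\end{proof}

\end{document}
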